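# Complementary priors let one bottom-up pass reach the Shannon limit in wide random layers

Claude

*Autonomous unpublished manuscript*

## Abstract

We measure how much information explaining away takes from fast inference, and we show that changing the prior can recover all of it. The model is one layer of large softmax groups, densely connected to $n$ pixels by independent Gaussian weights. Inference is a single pass through the transposed weights. With independent, uniform groups, this pass reliably reads at most half a nat per pixel, however small the noise. For any prior whose pixel statistics converge, it falls short of the mutual information by at least an explicit divergence, which vanishes only for the statistics of a complementary prior. For those statistics, with Gaussian or logistic pixels, a polynomial-time encoder attains every rate below the mutual information. In particular, one pass achieves the capacity of the Gaussian channel. The fraction of wrong bits vanishes however slowly the group size grows, and with high probability no bit is wrong if the group size is a large power of $n$. For groups of that size, and above an explicit load, a finite directed net generates the exact complementary prior with vanishing error in total variation. The same pass, followed by entropy coding, approaches the Gaussian rate-distortion function.

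## 1 Introduction

When many hidden causes affect the same pixels, the evidence for each depends on the states of all the others, and one bottom-up pass is a poor way to infer them. Hinton, Osindero and Teh (2006) showed that a complementary prior cancels this explaining away exactly, so that a pass through the transposed weights computes the true posterior. They did not ask what the cancellation costs. A complementary prior makes causes with similar effects occur together, which lowers their entropy. It also needed an infinitely deep net to generate it. Easy inference might therefore come with an uninformative hidden layer or an unusable generator.

For a wide layer of dense random weights, we prove that neither has to happen:

1. The information lost by one-pass inference has a lower bound in terms of a single pixel. The bound is attained for a family of priors that runs from independent to complementary.
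2. The bound is zero only in the complementary case. With Gaussian or logistic pixels, one pass then reads as much as Shannon's theory allows.
3. The encoder takes expected time proportional to the number of weights.
4. The number of hidden units per pixel may grow arbitrarily slowly, if a vanishing fraction of errors is acceptable.

| Pixels | Independent uniform groups | Complementary statistics |
|---|---|---|
| Gaussian, signal-to-noise ratio $P$ | $P/(2(1+P))$ | $\frac12\ln(1+P)$, the capacity |
| Logistic | at most $1/\pi$ | tends to $\ln 2$ as the gain grows |

*Table 1: Nats per pixel that one pass can read reliably.*

With Gaussian pixels our layer is a sparse superposition code (Joseph and Barron, 2012), and the first column of table 1 is a known barrier. For independent groups of equal power, both successive decoding and approximate message passing stop at $P/(2(1+P))$ as the groups become large (Joseph and Barron, 2014; Barbier and Krzakala, 2017). Efficient decoders have reached capacity by using many iterations together with unequal powers (Joseph and Barron, 2014; Rush et al., 2017) or spatially coupled weights (Barbier and Krzakala, 2017; Barbier et al., 2019). We use no iterations and identically distributed weights, and change only which hidden states are used.

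Density is essential to the question. If the weights can be designed, one may give each group its own short patch of pixels and leave nothing to explain away. Here every unit affects every pixel.

Section 2 proves the limit on one-pass inference. Section 3 constructs the directed net, and section 4 turns it into a code. Section 5 treats the exact complementary prior, and section 6 applies the bottom-up pass to data that the model did not generate. Two technical estimates are proved in Appendix A.

## 2 The price of explaining away

### 2.1 A wide random layer

The hidden layer has $L$ groups of $B$ units, with one unit on in each group. Its state is $h=(h_1,\dots,h_L)$. The weight vectors $w_{\ell j}\in\mathbb R^n$, collectively $W$, are independent with law $N(0,I_n/L)$. The top-down input is

$$z=z(h)=\sum_{\ell=1}^L w_{\ell h_\ell}.$$

Given $z$, the pixels $y_i$ are independent, with laws $p(\cdot\mid z_i)$. A *Gaussian pixel* is a multiple of its input plus Gaussian noise. A *logistic pixel* takes two values, with log odds proportional to its input.

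All limits are as $n\to\infty$. We take $B$ to be a power of two with $B\to\infty$ and $B\le n^{O(1)}$, and set

$$b=\ln B,\qquad L=\lceil \rho n/b\rceil .$$

The constant $\rho>0$ is the *load*. We say that the groups are *polynomial* if $B\ge n^A$, where $A$ is a sufficiently large constant depending on the other fixed parameters. Probabilities include the randomness of $W$, and priors may depend on $W$.

One-pass inference applies a Lipschitz function $g$ to each pixel and chooses

$$\hat h_\ell=\arg\max_j\; w_{\ell j}\cdot g(y). \tag{1}$$

A prior has *profile* $(Z,Y)$ if the empirical distribution of the pairs $(z_i,y_i)$ converges in probability, together with its second moments, to the law of $(Z,Y)$. We assume that these moments and $I=I(Z;Y)$ are finite. With $\gamma=N(0,1)$, define

$$D=KL(Z\,\|\,\gamma),\qquad S=\mathbb E\big(\mathbb E[Z\mid Y]\big)^2,$$

$$\Delta=\mathbb E\,KL\big(\mathrm{Law}(Z\mid Y)\,\big\|\,N(\mathbb E[Z\mid Y],1)\big).$$

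Computing $\mathbb E\,KL(\mathrm{Law}(Z\mid Y)\|\gamma)$ in two ways gives $I+D=S/2+\Delta$, so

$$S/2-D=I-\Delta. \tag{2}$$

A sum of many small, independent causes is Gaussian with variance one. The quantity $\Delta$ measures how far the posterior of their sum is from this.

### 2.2 A limit that holds for every prior with a profile

**Theorem 1.** *Suppose that a prior has profile $(Z,Y)$, that $\mathbb E g(Y)^2>0$, and that with probability tending to one Eq. 1 is wrong in only $o(L)$ groups. Then $2\rho\le S$, and*

$$\limsup \frac1n H(h\mid W)\le\rho-D\le I-\Delta .$$

The proof uses the following geometric facts, which hold for all hidden states at once.

**Lemma 1.** *Fix a small $\varepsilon>0$. With probability tending to one, and with $C$ depending only on $\rho$:*

*(i) $\big|\sum_{\ell\in T}w_{\ell j_\ell}\big|\le C\sqrt{n|T|/L}$ for every set of groups $T$ and all choices $j_\ell$.*

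*(ii) For all $e\in\mathbb R^n$ and $\delta>0$, at most $CL|e|^2/\delta^2$ groups contain a vector with $\sqrt L\,|w_{\ell j}\cdot e|>\delta\sqrt b$.*

*(iii) For every unit vector $v$, all but $C\varepsilon L$ groups contain a vector with $\sqrt L\,w_{\ell j}\cdot v\ge(1-2\varepsilon)\sqrt{2b}$.*

*Proof of Theorem 1.* Put $v=g(y)/|g(y)|$. In a correctly inferred group, the active unit has the largest score. By (iii), all but $O(\varepsilon L)$ groups therefore contribute at least $(1-2\varepsilon)\sqrt{2b/L}$ each to $z\cdot v$. By (i), the other groups together contribute at least $-O(\sqrt{\varepsilon n})$. Hence

$$z\cdot v/\sqrt n\ge\sqrt{2\rho}-O(\sqrt\varepsilon).$$

The left side converges to $\mathbb E[Zg(Y)]/\sqrt{\mathbb Eg(Y)^2}$, which is at most $\sqrt S$ by Cauchy–Schwarz. Letting $\varepsilon\to0$ gives $2\rho\le S$.

Let $\Gamma$ be the law of $W$ and $U$ the uniform law of $h$. Under $\Gamma\otimes U$, the vector $z$ has law $\gamma^n$. Data processing gives

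$$H(h\mid W)=Lb-KL\big(\mathrm{Law}(W,h)\,\|\,\Gamma\otimes U\big)\le Lb-KL(z\,\|\,\gamma^n). \tag{3}$$

The last divergence is at least $n\,KL(\bar\nu\|\gamma)$, where $\bar\nu$ is the average law of a coordinate of $z$. This law converges weakly to that of $Z$. Lower semicontinuity and Eq. 2 finish the proof. ∎

For independent uniform groups, $Z\sim\gamma$, and the rate is at most $S/2\le1/2$. A Gaussian pixel then has $S=P/(1+P)$. A two-valued pixel has $S\le2/\pi$, the variance explained by the best one-bit quantizer of a standard normal.

### 2.3 When the price is zero

We have $\Delta=0$ exactly when $Z=X+G$, where $X=x(Y)=\mathbb E[Z\mid Y]$ and $G\sim\gamma$ is independent of $Y$. The density of $Z$ relative to $\gamma$ is then $r(z)=\mathbb E\,e^{Xz-X^2/2}$, and Bayes' rule gives

$$p(dy\mid z)=\frac{e^{x(y)z-x(y)^2/2}}{r(z)}\,\mathbb P(Y\in dy). \tag{4}$$

This likelihood has the form identified in Appendix A of Hinton et al. (2006). Its complementary prior, with no hidden biases, is

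$$\pi_W(h)\propto\prod_{i=1}^n r(z_i(h)). \tag{5}$$

Under this prior the posterior is proportional to $\prod_\ell\exp(w_{\ell h_\ell}\cdot x(y))$, which is exactly factorial.

We take $Y=X$ in the two main examples. If $X\sim N(0,P)$, Eq. 4 is a Gaussian pixel with signal-to-noise ratio $P$, and $I=\frac12\ln(1+P)$. If $X$ is uniform on $\pm\sqrt a$, it is a logistic pixel with log odds $2\sqrt a\,z$, and $I\to\ln2$ as $a\to\infty$.

## 3 A finite directed net that shapes the prior

From now on $Z=X+G$, where $G\sim\gamma$ is independent of $X$, and $X$ is Gaussian or finitely supported. The choice $X=0$ is allowed. Define

$$r_t(s)=\mathbb E\,e^{Xs-tX^2/2},\qquad F(t)=\mathbb E\big(\mathbb E[X\mid tX+\sqrt t\,G]\big)^2 .$$

The function $F$ is nondecreasing. Guo et al. (2005) proved that $I(X;Z)=\frac12\int_0^1(\mathbb EX^2-F(t))\,dt$. Since $D=\frac12\mathbb EX^2-I(X;Z)$, it follows that

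$$D=\tfrac12\int_0^1F(t)\,dt. \tag{6}$$

The net visits the groups in order and keeps the running sum $s_\ell=\sum_{k\le\ell}w_{kh_k}$. Put $R_\ell(s)=\prod_i r_{\ell/L}(s_i)$. In group $\ell$, it chooses among a prescribed set of $J_\ell$ candidate units with probabilities proportional to $\Lambda_\ell(w_{\ell j})$, where

$$\Lambda_\ell(w)=\frac{R_\ell(s_{\ell-1}+w)}{R_{\ell-1}(s_{\ell-1})}. \tag{7}$$

This is a probability density relative to $N(0,I_n/L)$, and it is a discrete version of the drift of Föllmer (1985). For Gaussian $X$, the logits are affine in the states of the earlier groups, so the net is an ordinary softmax belief net. In general they are explicit functions of the running sum. One run takes $O(nLB)$ elementary real operations.

Let $\mu$ be the resulting law of $(W,h)$. We compare it with a *planted* law $\mu^*$. Under $\mu^*$, each $h_\ell$ is uniform among its candidates, its weight vector is drawn from $\Lambda_\ell\cdot N(0,I_n/L)$, and all other vectors are independent $N(0,I_n/L)$.

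The product of the $\Lambda_\ell$ telescopes to $R_L(z)$. The planted law therefore has a second description: draw $x\in\mathbb R^n$ with independent coordinates distributed as $X$, and then draw the active vectors independently as

$$w_{\ell h_\ell}\sim N(x/L,\;I_n/L). \tag{8}$$

Comparison with a planted law is a standard device (Achlioptas and Coja-Oghlan, 2008), and Ho and Maillard (2022) sample a Gibbs measure on a tree by a related sequence of local choices. The next lemma is the soft-covering bound of Hayashi (2006), applied one step at a time.

**Lemma 2.** *Let each $\Lambda_\ell$ be any positive probability density relative to $N(0,I_n/L)$, depending on the earlier active vectors and on side information that is independent of $W$ under $\mu$. Define $\mu$ and $\mu^*$ as above, and let $N_\ell$ be the average of $\Lambda_\ell$ over the candidates. The likelihood ratio of step $\ell$ is $N_\ell$. Thus $KL(\mu^*\|\mu)=\sum_\ell k_\ell$, where $k_\ell=\mathbb E^*\ln N_\ell$. For $0<\theta\le1$,*

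$$k_\ell\le\theta^{-1}J_\ell^{-\theta}\,\mathbb E^*\Lambda_\ell(w_{\ell h_\ell})^\theta .$$

*Proof.* Write $\Lambda=\Lambda_\ell(w_{\ell h_\ell})$. Relative to Gaussian vectors and counting measure on $h_\ell$, the step has density $\Lambda/J_\ell$ under $\mu^*$ and $\Lambda/(J_\ell N_\ell)$ under $\mu$. Under $\mu^*$, condition on the side information, on $h$ and on the active vectors. Each inactive term of $N_\ell$ has mean $1/J_\ell$, so Jensen's inequality gives $k_\ell\le\mathbb E^*\ln(1+\Lambda/J_\ell)$. Finally, $\ln(1+u)\le u^\theta/\theta$. ∎

**Lemma 3.** *For Eq. 7, put $F_\ell=F((\ell-1)/L)$. For fixed $0<\theta\le1$, uniformly in $\ell$,*

$$\mathbb E^*\Lambda_\ell(w_{\ell h_\ell})^\theta\le\exp\Big(\theta(1+\theta)\frac{nF_\ell}{2L}+o(1)\Big).$$

Suppose now that $\eta>0$ and

$$\frac{F(1)}{2\rho}+\eta<1,\qquad \ln J_\ell\ge\frac{nF_\ell}{2L}+\eta b. \tag{9}$$

Because $n/L\le b/\rho$, we have $nF_\ell/(2L)+\eta b<b$. The choice $J_\ell=B$ is therefore always admissible. Taking $\theta=\eta/2$ in Lemmas 2 and 3 gives

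$$k_\ell=O\big(e^{-\theta\eta b+\theta^2b}\big)=O\big(B^{-\eta^2/4}\big). \tag{10}$$

For polynomial groups, $\sum_\ell k_\ell\to0$. By Pinsker's inequality, the total variation distance between $\mu$ and $\mu^*$ then tends to zero.

## 4 Reading a message in one pass

To store a message, we divide each group into bins. The message chooses a bin, and the net chooses a unit inside it. The leading bits of $h_\ell$ carry the message, and the trailing bits are spent on cancelling explaining away.

Binning against interference known to the encoder is due to Marton (1979); see also Costa (1983). Random selection within a bin is the likelihood encoder of Song et al. (2016). Our rate is a limit of Marton's sum rate in which all receivers see the same output. What is different here is that the number of auxiliary variables grows with $n$, so each has a small codebook and the whole scheme is efficient.

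**Theorem 2.** *Let $Z=X+G$ as in section 3, and let $Y$ be the output of a pixel with input $Z$. Assume that $Y$ has finite variance, that $I<\infty$, and that $F(1)<S$. For every $0<R<I-\Delta$, there are a load $\rho$, a Lipschitz function $g$, and a randomized encoder with expected running time $O(nLB)$ that stores messages of at least $nR$ nats in the leading bits of the $h_\ell$. In each of the following cases the profile is $(Z,Y)$, and the conclusion holds with probability tending to one, uniformly over messages.*

*(a) If the groups are polynomial, Eq. 1 recovers all of $h$.*

*(b) If the pixels are Gaussian or logistic and $B\to\infty$ at any rate allowed in section 2.1, Eq. 1 is wrong in $o(L)$ groups, and hence in a vanishing fraction of the message bits.*

The rate matches Theorem 1. The condition $F(1)<S$ holds when $X=0$ and $S>0$. It also holds in the complementary case $Y=X$ with $X$ nonconstant, because then

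$$S-F(1)=\mathbb E\,\mathrm{Var}(X\mid Z)>0.$$

In that case $\Delta=0$, and we may use $g(y)=y$. Taking $X\sim N(0,P)$ gives every rate below the Gaussian capacity, at a power that converges to the prescribed value.

### 4.1 Polynomial groups

Lipschitz functions are dense in $L^2$ of the law of $Y$. We can therefore choose $g$ and $\rho$ with $\mathbb E[Zg(Y)]>0$ and

$$\max\{F(1),\,2(R+D)\}<2\rho<S_g:=\frac{(\mathbb E[Zg(Y)])^2}{\mathbb Eg(Y)^2}.$$

Choose $\eta$ small enough that the first condition of Eq. 9 holds and $\rho(1-\eta)-D>R$. Let $J_\ell$ be the least power of two satisfying the second condition. Split group $\ell$ into bins of $J_\ell$ consecutive units, and run the net of section 3 with the bins named by the message as candidates.

A left Riemann sum of $F$ is at most its integral. By Eq. 6, the length of the message is

$$\sum_\ell\ln\frac B{J_\ell}\ge Lb(1-\eta)-nD-L\ln2\ge nR$$

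for large $n$.

We analyse inference under $\mu^*$. By Eq. 8, the pairs $(z_i,y_i)$ are independent copies of $(Z,Y)$, which gives the profile. Each difference $w_{\ell h_\ell}-z/L$ is a centred Gaussian vector with covariance at most $I_n/L$, independent of $(z,y)$. The inactive vectors are also independent of $(z,y)$.

Condition on $(z,y)$, put $v=g(y)/|g(y)|$, and call $\sqrt L\,w_{\ell j}\cdot v$ the score of a unit. Inactive scores are standard normal. Active scores are normal with variance at most one and mean $z\cdot v/\sqrt L$. By the law of large numbers,

$$\frac{z\cdot v}{\sqrt L}=(\kappa+o(1))\sqrt{2b}\quad\text{in probability},\qquad \kappa=\sqrt{\frac{S_g}{2\rho}}>1 .$$

Let $\delta=(\kappa-1)/4$. Call a group *clear* if its active score is at least $(1+2\delta)\sqrt{2b}$ and all its other scores are at most $(1+\delta)\sqrt{2b}$. With probability tending to one, the mean active score exceeds $(1+3\delta)\sqrt{2b}$. On this event, a given group fails to be clear with probability at most

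$$B^{-\delta^2}+B^{1-(1+\delta)^2}\le2B^{-\delta^2}. \tag{11}$$

For polynomial groups, a union bound shows that all groups are clear. By Eq. 10, this conclusion and the profile transfer to $\mu$. This proves (a).

### 4.2 Slowly growing groups

For small groups, the errors in Eq. 10 do not sum to $o(1)$. We stop them from propagating by letting the encoder keep a private copy $(\tilde W,\tilde h)$ that has exactly the planted law.

At step $\ell$, compute $\Lambda_\ell$ from the running sum of the private copy, and use it to select $h_\ell$ from the real bin. With probability $\min(1,N_\ell)$, copy the real group and its selection. Otherwise, simulate groups and selections from the planted step until one is accepted, accepting each with probability $(1-1/N_\ell)_+$ computed from its own vectors. The accepted simulation goes into the private copy only.

This is the usual maximal coupling of the real and planted steps. The private copy therefore has law $\mu^*$, and the expected number of simulations per step is at most one. By Pinsker's and Jensen's inequalities, the two systems differ in group $\ell$ with probability at most $\sqrt{k_\ell/2}=o(1)$. So they differ on a set $T$ of $o(L)$ groups, with probability tending to one.

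Lemma 1(i) applies to $W$. It also applies to $\tilde W$ with a larger constant, because Eq. 8 only shifts the active vectors by $x/L$, and $|x|=O(\sqrt n)$. Thus $|z-\tilde z|=o(\sqrt n)$.

Generate $y$ and $\tilde y$ from $z$ and $\tilde z$ using the same Gaussian noise or, for logistic pixels, the same uniform random numbers. Then $|y-\tilde y|=o(\sqrt n)$ in probability. Hence the real system has profile $(Z,Y)$, and $|v-\tilde v|=o(1)$.

By Eq. 11, all but $o(L)$ groups are clear in the private system. By Lemma 1(ii), replacing $\tilde v$ by $v$ changes some score by more than $\delta\sqrt b/2$ in only $o(L)$ real groups. Every group that avoids these two exceptions and $T$ is inferred correctly. Each group carries at most $b$ nats, so the wrong groups carry $o(n)$ nats. This proves (b). ∎

## 5 The exact complementary prior

Section 4 used priors that share the profile of Eq. 5. We now treat Eq. 5 itself. Together with Eq. 4, it is a restricted Boltzmann machine with softmax hidden groups. Let $\sigma_W$ be the distribution generated by the net of section 3 when every unit is a candidate.

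**Theorem 3.** *Let $Y=X$ be nonconstant, and Gaussian or finitely supported, with pixels given by Eq. 4. Suppose that $2\rho>F(1)$ and that the groups are polynomial. Then:*

*(i) The expected total variation distance between $\sigma_W$ and $\pi_W$ tends to zero.*

*(ii) For $h\sim\pi_W$, the profile is $(Z,Y)$, and both $-\frac1n\ln\pi_W(h)$ and $-\frac1n\ln\sigma_W(h)$ converge in probability to $\rho-D=I+\rho-S/2$.*

*(iii) If also $2\rho<S$, the posterior probability of the state that generated the pixels converges in probability to one.*

The range in (iii) is never empty. Near its upper end, the machine is an associative memory with about $e^{nI}$ typical states, each of which is retrieved from its noisy image in one pass.

*Proof.* Under $\mu^*$, the density of $(W,h)$ relative to $\Gamma\otimes U$ is $R_L(z)$. So the conditional law of $h$ given $W$ is $\pi_W$, and the density of $W$ relative to $\Gamma$ is

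$$\mathcal Z_W=B^{-L}\sum_hR_L(z(h)).$$

By Eq. 10, $\mu^*$ and $\mu$ are $o(1)$ apart in total variation. Their marginals on $W$ are too, so $\mathbb E|\mathcal Z_W-1|\to0$. It follows that drawing $W\sim\Gamma$ and $h\sim\pi_W$ gives a law within $o(1)$ of both $\mu^*$ and $\mu$. This proves (i), and lets us prove the rest under $\mu^*$.

The profile was found in section 4.1. We have

$$\pi_W(h)=\frac{R_L(z)}{B^L\mathcal Z_W},\qquad \sigma_W(h)=\frac{R_L(z)}{B^L\prod_\ell N_\ell}.$$

Both $\mathcal Z_W$ and $\prod_\ell N_\ell$ are likelihood ratios between laws whose distance tends to zero, so both tend to one in probability. The law of large numbers gives $\frac1n\ln R_L(z)\to\mathbb E\ln r(Z)=D$. This proves (ii).

For (iii), Eq. 1 with $g(y)=y$ returns the posterior mode, and $S_g=S$. By Eq. 11 it is correct with probability $1-o(1)$. The expected posterior probability of the true state is $\mathbb E\sum_h\mathbb P(h\mid y,W)^2$, which is at least the square of this success probability. ∎

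## 6 Re-representing data

Greedy layer-wise learning passes real data up through the transposed weights and leaves the result for higher layers to model. The data are then independent of our random weights. At a load just above the range of Theorem 3(iii), the resulting representation is nearly as compact as possible.

**Theorem 4.** *Let $a<2\rho$, and let the groups be polynomial. Let $x$ be any random vector, independent of $W$, with $|x|^2\le an$. Choose the $h_\ell$ independently, with probabilities proportional to $\exp(w_{\ell j}\cdot x)$. Then $(x,z(h))$ is within $o(1)$ in total variation of $(x,x+\mathbf G)$, where $\mathbf G\sim\gamma^n$ is independent of $x$. Moreover,*

$$H(h\mid W)\le I(x;x+\mathbf G)+n\rho-\tfrac12\mathbb E|x|^2+o(n).$$

By data processing, any code that reproduces the channel $x\mapsto x+\mathbf G$ exactly needs entropy at least $I(x;x+\mathbf G)$. For data of fixed norm, such as binary images, our excess per pixel can be made arbitrarily small. The encoder does not depend on the distribution of the data.

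*Proof.* Apply Lemma 2 with $J_\ell=B$, side information $x$, and $\Lambda_\ell(w)=\exp(x\cdot w-|x|^2/(2L))$. The planted law is Eq. 8 with the given law of $x$, so $z=x+\mathbf G$ under $\mu^*$. Also,

$$\mathbb E^*\Lambda_\ell^\theta=\mathbb E\exp\Big(\theta(1+\theta)\frac{|x|^2}{2L}\Big)\le B^{\theta(1+\theta)a/(2\rho)}.$$

Choose $\theta$ with $(1+\theta)a<2\rho$. For polynomial groups, $KL(\mu^*\|\mu)\to0$, which gives the first claim.

The calculation in Eq. 3, allowing for the changed law of $W$, gives

$$H_{\mu^*}(h\mid W)\le Lb-KL(x+\mathbf G\,\|\,\gamma^n)+KL(\mu^*_W\|\Gamma).$$

The last term is $o(1)$, and $KL(x+\mathbf G\|\gamma^n)=\frac12\mathbb E|x|^2-I(x;x+\mathbf G)$.

Two laws at total variation distance $\tau$ share a mixture component of weight $1-\tau$. Conditional entropy is concave, and it exceeds its average over two components by at most $\ln2$. Hence $H_\mu(h\mid W)\le H_{\mu^*}(h\mid W)+\tau Lb+\ln2$, and here $\tau=o(1)$. ∎

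For a source with independent $N(0,P)$ coordinates, take $P<a<2\rho$. The bound $|x|^2\le an$ fails with probability $o(1)$, so the law of $(x,W,h)$ is within $o(1)$ of the planted law of section 5. By Theorem 3(ii), arithmetic coding with $\sigma_W$ describes $h$ in polynomial time, using

$$n\big(\tfrac12\ln(1+P)+\rho-P/2+o(1)\big)$$

nats with high probability. The linear reconstruction $Pz/(1+P)$ has squared error per pixel converging in probability to $P/(1+P)$. As $2\rho\downarrow P$, this approaches Shannon's rate-distortion function.

Venkataramanan et al. (2014) reach that function by choosing groups one after another with decreasing powers. Flamich et al. (2020) also encode a Gaussian sample as a sum of sequentially selected random vectors. In Theorem 4, all groups are chosen at once.

## 7 Conclusion

For a wide random layer, explaining away costs one-pass inference at least $\Delta$ nats per pixel. The cost vanishes only when the pixel statistics are those of a complementary prior. For Gaussian and logistic pixels, such a prior gives up exactly the entropy that the pixels could not have conveyed anyway, and states with its statistics can be generated efficiently.

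The results have several limits:

1. The weights are random and the results concern one layer of softmax groups. We prove nothing about learning the weights.
2. Exact recovery and Theorems 3 and 4 need polynomial groups. The exponent in our proof grows like the inverse square of the gap to the limit.
3. Theorem 1 covers the transposed weights with a pixelwise nonlinearity. It does not cover separately chosen recognition weights or unit-specific biases.
4. We show that its bound is attained only for the profiles of Theorem 2, which satisfy $F(1)<S$.

## Appendix A: Two estimates

### Proof of Lemma 1

(i) Each sum has law $N(0,|T|I_n/L)$, and there are $(B+1)^L=e^{O(n)}$ sums. A standard Gaussian vector has norm above $\sqrt n+t$ with probability at most $e^{-t^2/2}$. Take $t$ to be a large multiple of $\sqrt n$ and use a union bound.

(ii) Suppose that each group in $T$ contains a vector with $\sqrt L\,w_{\ell j}\cdot e>\delta\sqrt b$. Summing these vectors and using (i) gives $|T|\delta\sqrt b\le C\sqrt{n|T|}\,|e|$. Since $n/b\le L/\rho$, we obtain $|T|\le C^2L|e|^2/(\rho\delta^2)$. Apply the same argument to $-e$ and enlarge $C$.

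(iii) For large $B$, a standard normal exceeds $(1-\varepsilon)\sqrt{2b}$ with probability at least $B^{-1+\varepsilon}$. For a fixed unit vector $v$, a group therefore has no score this large with probability at most $\exp(-B^\varepsilon)$. The probability that $\varepsilon L$ groups have none is at most $2^L\exp(-\varepsilon LB^\varepsilon)$.

Since $LB^\varepsilon/n\to\infty$, a union bound covers an $\varepsilon^{3/2}$-net of the sphere, which has $e^{O(n)}$ points. Pass from the net to an arbitrary unit vector by (ii), with $|e|\le\varepsilon^{3/2}$ and $\delta=\varepsilon$. ∎

### Proof of Lemma 3

Under $\mu^*$, the coordinates of the active vectors are independent across pixels. Put $t=(\ell-1)/L$. A coordinate $s$ of $s_{\ell-1}$ has the law of $tX+\sqrt t\,G$, and its factor in Eq. 7 is

$$\lambda=\mathbb E\big[e^{Xw-X^2/(2L)}\,\big|\,s\big],$$

where the expectation is over $X$ alone. Changing measure gives $\mathbb E^*\Lambda_\ell^\theta=(\mathbb E\lambda^{1+\theta})^n$, where now $w\sim N(0,1/L)$ is independent of $s$.

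We have $\mathbb E\lambda=1$. Let $X$ and $X'$ be independent draws from the posterior given $s$. Since $\mathbb Ee^{cX^2}<\infty$ for some $c>0$,

$$\mathbb E(\lambda-1)^2=\mathbb Ee^{XX'/L}-1=F_\ell/L+O(L^{-2}).$$

With $\alpha=X^2/L$, Jensen's inequality gives

$$\mathbb E(\lambda-1)^4\le\mathbb E\big(e^{6\alpha}-4e^{3\alpha}+6e^\alpha-3\big)=O(L^{-2}).$$

Hence $\mathbb E|\lambda-1|^3=O(L^{-3/2})$. These bounds are uniform in $\ell$.

For $u\ge0$,

$$u^{1+\theta}\le1+(1+\theta)(u-1)+\tfrac12\theta(1+\theta)(u-1)^2+|u-1|^3 .$$

For $u\ge1$, this holds because the third derivative of $u^{1+\theta}$ is nonpositive. For $u<1$, the binomial series in $1-u$ has nonnegative coefficients from order three onward, and they sum to $\theta(1-\theta)/2\le1$.

Therefore $\mathbb E\lambda^{1+\theta}\le1+\theta(1+\theta)F_\ell/(2L)+O(L^{-3/2})$. Raising this to the power $n$ proves the lemma, since $nL^{-3/2}=O(b/\sqrt L)\to0$. ∎

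## Appendix B: Pseudo-code for the Gaussian channel

This is the code of section 4.1 with $X\sim N(0,P)$, for which $F(t)=tP^2/(1+tP)$. The load is slightly below $P/2$.

```
% W{l} is n-by-B, with independent N(0,1/L) entries.
% J(l) is the bin size; u(l) in 0..B/J(l)-1 is the message.

% TOP-DOWN: CHOOSE A UNIT IN EACH BIN
s = zeros(n,1);
for l = 1:L
  bin    = u(l)*J(l) + (1:J(l));
  logits = P/(2*(1+P*l/L)) * sum((s + W{l}(:,bin)).^2, 1);
  h(l)   = bin(samplesoftmax(logits));
  s      = s + W{l}(:,h(l));
end
y = sqrt(P/(1+P))*s + randn(n,1);

% BOTTOM-UP: ALL GROUPS CAN BE READ IN PARALLEL
for l = 1:L
  [~, j]  = max(y'*W{l});
  uhat(l) = floor((j-1)/J(l));
end
```
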